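# Limits of Group-Invariant Coresets in High Dimension: Fixed Features Guarantee at Most a Polylogarithmic Label Saving for Abelian Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting a coreset in the quotient metric of a group of order $N$ can save a factor $N$ in labels. In practice this metric is replaced by the Euclidean distance between invariant features. We show that the replacement loses almost all of the saving in the worst case. Let a finite abelian group act by shifts on signals with sufficiently many channels, and fix any feature map into a Hilbert space, continuous or not. For each fixed separation ratio $\alpha\ge2$, there is a pool of three $\alpha$-separated classes on which farthest-first selection spends $N/\operatorname{polylog}N$ labels and still misses a class. The exact quotient metric needs three labels. When $N$ is a power of two, we determine the logarithm of the best guaranteed saving, for $\alpha$ between a constant and $\sqrt{\log N}$, up to a power of $\log\log N$. For cyclic groups and measurable features, a polynomial loss occurs with a single complex channel.

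## I. Introduction

Labels are often the most expensive part of a classification task, and active learning tries to request few of them. A common strategy is to label a *coreset* that covers the unlabeled pool, chosen by farthest-first traversal [2], [3]. If labels are invariant under a group $G$, this strategy may query many transformed versions of one sample.

Ayres, Bermudez, de Almeida and Borsoi [1] avoid this waste with GRINCO, which covers orbits instead of samples. Its ideal version uses the distance $d_G$ between optimally aligned samples. Its practical version uses $\|h(x)-h(y)\|$, where $h$ is a canonicalizer or a frozen invariant network. A natural way to improve the method is therefore to design a better $h$.

Earlier work identifies two obstacles. Quotient spaces can have large Euclidean distortion [4]–[7], and certain discontinuous canonicalizers inflate covering numbers by the full factor $|G|$ [8]. Neither obstacle settles the question. Distortion bounds leave open that a few extra labels compensate for an imperfect embedding. The result on canonicalizers says nothing about other feature maps.

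This paper gives a lower bound on the number of labels that holds for all feature maps at once. The feature map is fixed first, and the pool is then chosen adversarially. The contributions are as follows.

- For every abelian group of order $N\ge16$ acting on signals with enough channels, every feature map needs a label overhead of at least $\frac13N/(\log N)^{O(\alpha^2\log^4\alpha)}$ to come within a factor $\alpha\ge2$ of the optimal covering radius. Ignoring the symmetry has overhead $N$, and the exact metric has overhead $1$.
- For cyclic groups and Borel maps into separable Hilbert spaces, one complex channel already forces an overhead of order $N^{c/(\alpha^2\log\alpha)}$.
- When $N$ is a power of two, a feature map guarantees a saving of order $\min\{N,e^{c\alpha^2}\}$. The exponent $\alpha^2$ in the first bound is therefore correct up to logarithmic factors in $\alpha$ and $\log N$.

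Section II gives background and Section III presents the main result. Section IV contains the two complementary bounds, and Section V concludes. The longer proofs are in the appendices.

## II. Background on orbits, coresets and embeddings

Logarithms are natural unless a base is shown, and $c,C$ denote positive absolute constants. A *kernel* is a real, symmetric, positive semidefinite function of two variables.

### A. Signals and orbits

Let $G$ be an abelian group of order $N$, written additively. Let $V_M$ be the Euclidean space of signals $x:G\to\mathbb C^M$, with the shift action $(g\cdot x)(a)=x(a+g)$. Each of the $M$ complex channels can be read as two real channels. For cyclic $G$, this describes rotations of images sampled on a polar grid. Constant signals are fixed by $G$.

The input space $\mathcal X$ is the closed unit ball of $V_M$. The quotient distance is

$$d_G(x,y)=\min_{g\in G}\|x-g\cdot y\|.$$

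A *feature map* is any function $h$ from $\mathcal X$ to a real Hilbert space, and we write $d_h(x,y)=\|h(x)-h(y)\|$. This includes every canonicalizer, orbit-separating invariant and orbit-averaged network allowed in [1].

### B. Coresets

A *pool* is a finite ordered list of points of $\mathcal X$, possibly with repetitions. Given a distance $d$, *farthest-first selection* starts at any entry. It then repeatedly queries the unselected entry farthest from those already selected, with ties going to the earliest entry. We use the standard pigeonhole property [3]:

> **(F)** If the pool is covered by $m$ sets of $d$-diameter at most $\Delta$, then every entry is within distance $\Delta$ of one of the first $m$ queries.

The *quotient radius* of a selection is the largest $d_G$-distance from a pool entry to its nearest selected entry. Let $\mathrm{OPT}_k$ be the least quotient radius attainable with $k$ entries.

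### C. Embeddings of quotient spaces

Bilipschitz invariant theory [4], [5] studies how closely $d_h$ can approximate $d_G$. Khot and Naor [6] proved Fourier-analytic lower bounds for quotients by codes and lattices. Das and Rosendal [7] used these to show that $\ell^2(\mathbb Z)/\mathbb Z$ has infinite distortion. Embeddings that only preserve the order of distances were studied in [10].

On the side of canonicalization, continuous choices of representatives often fail to exist [9]. The closest result to ours is due to Sverdlov, Friedman, Hordan and Dym [8]. They show that a canonicalizer with $|G|$ partial limits at a point multiplies the covering number of a suitable set by $|G|$. For the actions considered here, we obtain nearly the same factor with no assumption on the map, even when the radius may grow by an arbitrary constant.

## III. Main result: the label overhead of feature-based selection

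### A. Label overhead

A selection rule may compensate for its features with both a larger radius and more labels.

**Definition 1.** The *overhead* $\Lambda_h(\alpha)$ is the least positive integer $L$ with the following property. For every pool, every $k$ and every starting entry, the first $Lk$ farthest-first queries under $d_h$ have quotient radius at most $\alpha\,\mathrm{OPT}_k$. It is infinite if no such $L$ exists.

**Example 1.** Let $\alpha\ge2$. By (F), selection under $d_G$ has overhead $1$. The identity map has overhead at most $N$, because a quotient ball is a union of $N$ Euclidean balls.

This value is attained. Take $k-2$ complete orbits of size $N$ and two constant signals that are closer to each other than any other pair. Then $\mathrm{OPT}_k=0$, but one of the constant signals is queried last. Letting $k$ grow gives overhead $N$.

We therefore call $N/\Lambda_h(\alpha)$ the *saving guaranteed by $h$*. Our lower bounds use very simple pools.

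**Definition 2.** The map $h$ *fails at $(\alpha,K)$* if there are $r>0$ and a pool with three classes of $K$ entries each, such that:

1. entries of the same class satisfy $d_G\le r$;
2. entries of different classes satisfy $d_G>\alpha r$;
3. from every starting entry, the first $K$ farthest-first queries under $d_h$ miss a class.

On such a pool, three queries under $d_G$ find all three classes. Since $\mathrm{OPT}_3\le r$, failure at $(\alpha,K)$ implies $3\Lambda_h(\alpha)\ge K+1$.

### B. The lower bound

**Theorem 1 (Near-total loss).** *There are an absolute constant $C$ and a function $M_0(N,\alpha)$ for which the following holds. Suppose that:*

- *A1: $G$ is abelian of order $N\ge16$, and $\alpha\ge2$.*
- *A2: The number of channels satisfies $M\ge M_0(N,\alpha)$.*

*Then every feature map $h$ fails at $(\alpha,K)$ for every positive integer*

$$K\le K^*:=\frac{N}{(\log N)^{C\alpha^2\log^4\alpha}}.$$

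*In particular, $\Lambda_h(\alpha)\ge K^*/3$.*

The proof is in Appendix B. For fixed $\alpha$ the overhead is $N^{1-o(1)}$, and this remains true up to $\alpha=(\log N)^{1/2-\epsilon}$ for any fixed $\epsilon>0$. The theorem places no condition on the dimension, continuity, measurability or invariance of $h$.

The threshold $M_0$ comes from Ramsey's theorem and is enormous. It is automatically met by square-integrable images on a disc under $N$-fold rotation, since that space contains every $V_M$. The statement is asymptotic in $N$ and gives no information about the four-element group in the experiments of [1].

**Remark 1.** The pool and the scale $r$ depend on $h$. This matches the use of a frozen embedder in [1]. The dependence on $h$ cannot be removed, since a map fitted to a given three-class pool could simply encode the classes.

**Remark 2.** A better solver does not remove the problem. The proof produces $K+2$ points in which two singleton classes form a closest pair under $d_h$. With $K+1$ centers, merging this pair is optimal both for exact $k$-center and for the $k$-means objective of GRINCO-b [1].

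### C. The obstruction at a single scale

The core of the proof concerns one fixed finite set. It also applies to features fitted to that set, provided they keep a margin.

**Proposition 1.** *Let $G$ be abelian of order $N\ge16$, and let $0<t,\delta\le1/2$. There are $M_1$, a finite set $X\subset V_{M_1}$ of unit vectors, and an integer*

$$J\le C\,t^{-2}\delta^{-2}\log\frac1t\,\log\frac1\delta\,\log\frac{\log N}{t\delta}\tag{1}$$

*with the following property. Let $\kappa$ be a kernel on $X$ with diagonal at most $1$, and let $b\in[0,1]$. Suppose that*

$$\kappa(x,y)\le b-\delta\quad\text{whenever } d_G(x,y)\ge1/2.\tag{2}$$

*Then there is $A\subset X$ of quotient diameter at most $t$, with $|A|\ge N3^{-J}$, such that $\kappa(x,y)<b$ for all distinct $x,y\in A$.*

Thus a similarity score that rejects distant pairs with a margin must also reject every pair in some large set of near-copies.

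Appendix A gives the proof, which has three ingredients. First, we build signals whose phases can be changed by shifting channel indices. Second, Ramsey's theorem makes the kernel stationary under these shifts, and its relevant part then becomes an average of tests that each read few phases. Third, if the phases come from a random group code, such an average cannot accept many codewords while rejecting every distant word.

Several tools are borrowed. Extracting a homogeneous structure follows Brunel and Sucheston [11], and approximate eigenvectors of shifts appear in Lemberg's proof of Krivine's theorem [12]. The use of codes is inspired by [6]. We also use Maurey's sampling argument and the Riesz-product proof of Rudin's inequality [13].

### D. Generalization

The coverage term in [1, Theorem 1] assumes a loss that is Lipschitz in the feature distance. Our result does not contradict that bound. It shows what can happen when the loss is only known to be Lipschitz in $d_G$.

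Let $\mathcal C$ be the $K$ queries on a pool from Theorem 1, and consider the invariant loss

$$\mathcal L(x)=\min\{1,\ d_G(x,\mathcal C)/(\alpha r)\}.$$

It vanishes on $\mathcal C$ and has pool average at least $1/3$. Every weighting of $\mathcal C$ therefore has error at least $1/3$. By contrast, three queries under $d_G$, with equal weights, have error at most $1/\alpha$ for every loss with Lipschitz constant $1/(\alpha r)$.

## IV. Complementary bounds

### A. One channel

A weaker, but still polynomial, loss needs no large number of channels.

**Theorem 2.** *Let $G$ be cyclic of order $N$, let $M\ge1$ and $\alpha\ge2$. Every Borel feature map into a separable Hilbert space fails at $(\alpha,K)$ for all positive integers*

$$K\le\tfrac12N^{c/(\alpha^2\log\alpha)}.$$

The proof, in Appendix C, combines our choice of scale with a flat-torus argument in the style of [6].

### B. What feature maps can achieve

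To assess the sharpness of Theorem 1, we canonicalize and then average over a subgroup. The construction uses two known devices: Gaussian densities, as in [15], and integration over scales, as in [16].

**Proposition 2.** *For every subgroup $H\le G$ there is an orbit-separating invariant $h$ with $\Lambda_h(\alpha)\le N/|H|$ for all $\alpha\ge4\sqrt{\pi\log(2|H|)}$.*

*Proof.* Regard $V_M$ as a real space. Let $p_{x,\lambda}$ be the uniform mixture of the Gaussian densities with means $g\cdot x$, $g\in H$, and covariance $I/(8\lambda)$. Write $d=d_H(x,y)$ for the distance modulo $H$. Then

$$e^{-\lambda d^2}\le\int\sqrt{p_{x,\lambda}\,p_{y,\lambda}}\le\min\{1,\ |H|e^{-\lambda d^2}\}.$$

For the left inequality, pair optimally aligned components and apply Cauchy–Schwarz. For the right one, use Cauchy–Schwarz and subadditivity of the square root.

Define $\Phi(x)=(\sqrt{p_{x,\lambda}}-\sqrt{p_{0,\lambda}})_{\lambda>0}$ in the $L^2$ space with weight $\lambda^{-3/2}d\lambda/4$. Integrating the bounds above gives

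$$\frac{d}{2\sqrt{\log(2|H|)}}\le\|\Phi(x)-\Phi(y)\|^2\le\sqrt\pi\,d,\tag{3}$$

where the lower bound uses only $\lambda\ge\log(2|H|)/d^2$.

Let $\sigma$ choose one representative of each $G$-orbit, and set $h=\Phi\circ\sigma$. This map is invariant and separates orbits. The representatives of a pool are covered by $kN/|H|$ sets of $d_H$-diameter at most $2\,\mathrm{OPT}_k$, one for each optimal center and each coset of $H$. By (F) and (3), after $kN/|H|$ queries every entry satisfies $d_h^2\le2\sqrt\pi\,\mathrm{OPT}_k$ with some query. The lower bound in (3), together with $d_G\le d_H$, completes the proof. ∎

**Corollary 1.** *Assume A1 and A2, and let $N$ be a power of two. The best guaranteed saving $S(\alpha)=\max_hN/\Lambda_h(\alpha)$ satisfies*

$$\min\Big\{N,\ \tfrac14e^{\alpha^2/(16\pi)}\Big\}\ \le\ S(\alpha)\ \le\ 3\,e^{C\alpha^2\log^4\alpha\,\log\log N}.$$

*Proof.* The upper bound is Theorem 1. The group has a subgroup of every order dividing $N$. Apply Proposition 2 to a largest subgroup with $|H|\le\frac12e^{\alpha^2/(16\pi)}$. If there is none, use the identity map. ∎

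## V. Conclusion

For abelian groups acting on signals with enough channels, the worst-case benefit of quotient-space selection depends on aligning samples in pairs. At any constant radius factor, a fixed feature map guarantees at most a polylogarithmic saving, whereas alignment guarantees a factor $N$. Alignment is affordable for these groups, since a fast Fourier transform computes $d_G$ in $O(MN\log N)$ operations per pair.

Two questions remain open. We do not know whether polynomially many channels suffice in Theorem 1, or whether the factor $\log\log N$ in Corollary 1 is necessary.

## Appendix A. Proof of Proposition 1

Set

$$n=\lceil\max\{32\log N,\ 64/t^2\}\rceil,\qquad q=\lceil8\pi/t\rceil,\qquad \ell=\lceil64q/t^2\rceil,$$

$$D=\lceil128t^{-2}\log(8/\delta)\rceil,\qquad Q=\lceil8\pi Dq/\delta\rceil,\qquad m=\lceil128\delta^{-2}\log(4q^n)\rceil.$$

Let $\zeta=e^{2\pi\mathrm i/q}$ and $\Theta=\{0,\dots,q-1\}^n$. For $s\in\Theta$, put $z(s)=n^{-1/2}(\zeta^{s_j})_{j\le n}$. These points lie on the torus $\mathbb S=\{w\in\mathbb C^n:|w_j|=n^{-1/2}\text{ for all }j\}$.

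**Step 1: A small family of tests.** A *test* is a function on $\Theta$ of the form

$$P(s)=\frac1m\sum_{i=1}^m\cos\langle\xi_i,s-s_0\rangle.$$

Here $s_0\in\Theta$, and each $\xi_i\in(\frac{2\pi}{Q}\mathbb Z/2\pi\mathbb Z)^n$ has at most $D$ nonzero coordinates. Let $\mathcal T$ be the family of all sets $\{s:P(s)\ge a\}$, where $P$ is a test and $a\in\mathbb R$. Then

$$|\mathcal T|\le(q^n+1)\,q^n\,(nQ)^{mD}.$$

Define $J=\lfloor16n^{-1}\log|\mathcal T|\rfloor+1$. Since $m/n=O(\delta^{-2}\log q)$, this integer satisfies (1).

Call $T\in\mathcal T$ *thin* if $z(T)$ is covered by $N$ balls of radius $3/4$ with centers in $\mathbb S$. Fix such centers for each thin set.

**Step 2: A code with few words in any thin set.** Choose independent uniform characters $\chi_1,\dots,\chi_n$ of $G$. Put $\mathbf c(g)=n^{-1/2}(\chi_j(g))_j\in\mathbb S$. Rounding phases gives $\theta(g)\in\Theta$ with

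$$\|z(\theta(g))-\mathbf c(g)\|\le\pi/q\le t/8.\tag{A.1}$$

We claim that, with positive probability,

$$|\{g:\theta(g)\in T\}|\le3^{J-1}\quad\text{for every thin }T.\tag{A.2}$$

A subset of $G$ is *dissociated* if no nontrivial combination of its elements with coefficients in $\{-1,0,1\}$ vanishes. Every element of a set is a $\{-1,0,1\}$-combination of a maximal dissociated subset. So if (A.2) fails for $T$, there are dissociated $g_1,\dots,g_J$ with all $\theta(g_i)\in T$.

By (A.1), each $\mathbf c(g_i)$ is then within distance $1$ of one of the fixed centers $w_i$ of $T$. Both are unit vectors, so

$$Y:=\sum_{i\le J}\sum_{j\le n}\operatorname{Re}\big(\chi_j(g_i)\,\overline{\sqrt n\,w_{ij}}\big)\ge nJ/2.$$

Fix the $g_i$ and $w_i$. Apply $e^{y/2}\le\cosh\frac12+y\sinh\frac12$, valid for $|y|\le1$, to each summand, and expand the product. Dissociation makes every nonconstant term have mean zero. Hence

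$$\mathbb Ee^{Y/2}\le(\cosh\tfrac12)^{nJ}\le e^{nJ/8},\qquad\text{so}\qquad\Pr(Y\ge nJ/2)\le e^{-nJ/8}.$$

A union bound shows that (A.2) fails with probability at most

$$|\mathcal T|N^{2J}e^{-nJ/8}\le|\mathcal T|e^{-nJ/16}<1.$$

Fix characters satisfying (A.2). Let $g$ act on $\mathbb C^n$ by multiplying coordinate $j$ by $\chi_j(g)$.

**Step 3: A stationary kernel.** Index channels by pairs $(j,i)$ with $j\le n$. Let $e_{j,i}$ be the signal equal to $N^{-1/2}\chi_j$ in channel $(j,i)$ and zero elsewhere. These signals are orthonormal, and $g\cdot e_{j,i}=\chi_j(g)e_{j,i}$.

For increasing $\ell$-tuples $I^1,\dots,I^n$, define the unit vector

$$x(I^1,\dots,I^n)=(n\ell)^{-1/2}\sum_{j=1}^n\sum_{a=1}^{\ell}\zeta^{-a}e_{j,I^j_a}.$$

Let $X_W\subset V_{nW}$ consist of these vectors with all entries of the tuples in $\{1,\dots,W\}$. We show that $X=X_W$ works for some $W$. Suppose instead that every $W$ admits a counterexample $(\kappa_W,b_W)$.

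Temporarily allow all integer indices $i$. For $s\in\mathbb Z^n$, let $x_s$ be the vector given by the windows $I^j=(s_j+1,\dots,s_j+\ell)$. Direct computation gives

$$\langle x_s,g\cdot x_{s'}\rangle=\frac1n\sum_{j=1}^n\overline{\chi_j(g)}\,\zeta^{s_j-s'_j}\Big(1-\frac{|s_j-s'_j|}{\ell}\Big)_+.\tag{A.3}$$

Fix an integer $L\ge1$. Split each $2\ell n$-element subset of $\{1,\dots,W\}$ into consecutive parts $U_1<\dots<U_n$ of size $2\ell$. Color the subset by the table of values

$$\big\lfloor L\,\kappa_W\big(x(I^1,\dots,I^n),\,x(I'^1,\dots,I'^n)\big)\big\rfloor,\qquad I^j,I'^j\subset U_j,$$

indexed by the ranks of the tuples inside the $U_j$. Since $|\kappa_W|\le1$, the number of colors is bounded independently of $W$. By Ramsey's theorem, for some $W=W(L)$ there is a set of size $n(2L+2\ell)$ all of whose $2\ell n$-element subsets have the same color.

Split this set into $n$ consecutive parts of equal size. In block $j$, identify the $j$th part, in order, with $\{-L+1,\dots,L+2\ell\}$. This places every $x_s$ with $s\in[-L,L]^n$ in $X_W$ and preserves quotient distances.

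Given two windows in a block, pad their union to size $2\ell$ with indices above $L+\ell$. The ranks of the windows in the padded union depend only on $s_j-s'_j$ truncated to $[-\ell,\ell]$. Therefore, up to an error $1/L$, the value $\kappa_W(x_s,x_{s'})$ depends only on these truncated differences.

Pass to a subsequence of $L\to\infty$ along which $b_W\to b$ and

$$\kappa_W(x_s,x_{s'})\to\varphi(s-s')\quad\text{for all }s,s'\in\mathbb Z^n.$$

The function $\varphi$ is real and positive definite, and $\varphi(0)\le1$. It depends on each coordinate only through its truncation to $[-\ell,\ell]$. By (2),

$$\varphi(s-s')>b-\delta\quad\Longrightarrow\quad d_G(x_s,x_{s'})<1/2.\tag{A.4}$$

**Step 4: Sparse frequencies.** By the Bochner–Herglotz theorem, $\varphi(s)=\int e^{\mathrm i\langle\xi,s\rangle}d\mu(\xi)$ for a positive measure $\mu$ on $(\mathbb R/2\pi\mathbb Z)^n$ of mass $\varphi(0)\le1$.

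Choose a uniformly random set $R\subset\{1,\dots,n\}$ of size $\lfloor t^2n/64\rfloor$. This size is at least $\max\{1,t^2n/128\}$. The set $R$ misses a given set of more than $D$ coordinates with probability at most $e^{-t^2D/128}\le\delta/8$. We may thus fix $R$ so that

$$\mu\{\xi:\ \xi_R=0,\ |\operatorname{supp}\xi|>D\}\le\delta/8.\tag{A.5}$$

Define

$$\psi(s)=\int_{\{\xi_R=0\}}\cos\langle\xi,s\rangle\,d\mu(\xi).$$

If $|s_j|\ge\ell$ for all $j\in R$, then $\varphi(s)=\psi(s)$. Indeed, moving those coordinates farther from zero leaves $\varphi$ unchanged. Averaging each of them over longer and longer intervals removes all frequencies with $\xi_R\ne0$, by dominated convergence.

For $s\in\Theta$ and $a\in\mathbb Z$, let $x[s,a]$ be obtained from $x_s$ by replacing $s_j$ with $a\ell$ for all $j\in R$. Suppose $a\ne a'$. Then $x[s,a]$ and $x[s',a']$ are distinct, and their limiting kernel value is $\psi(s-s')$.

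By (A.3), the inner product $\langle x[s,a],g\cdot x[s',a']\rangle$ differs from $\langle z(s),g\cdot z(s')\rangle$ by at most $q/\ell+|R|/n\le t^2/32$. The corresponding squared distances differ by at most $t^2/16$. Hence, for every $g$,

$$\Big|\,\|x[s,a]-g\cdot x[s',a']\|-\|z(s)-g\cdot z(s')\|\,\Big|\le t/4.\tag{A.6}$$

**Step 5: Each codeword is similar to few others.** Fix $g_0\in G$ and put $s_0=\theta(g_0)$. We approximate $s\mapsto\psi(s-s_0)$ uniformly on $\Theta$ in three stages, each with error at most $\delta/8$.

1. Discard the frequencies in (A.5). Let $\mu_0\le1$ be the mass that remains on $\{\xi_R=0\}$.
2. Round each nonzero frequency coordinate to a multiple of $2\pi/Q$. The error is at most $Dq\pi/Q$.
3. If $\mu_0>0$, draw $m$ independent frequencies from the normalized measure. By Hoeffding's inequality, their average has error above $\delta/8$ somewhere on $\Theta$ with probability at most $2q^ne^{-m\delta^2/128}\le1/2$.

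So some test $P$ satisfies $|\psi(s-s_0)-\mu_0P(s)|<\delta/2$ on $\Theta$. The set $T=\{s:\mu_0P(s)\ge b-\delta/2\}$ belongs to $\mathcal T$, and

$$\{s:\psi(s-s_0)\ge b\}\ \subset\ T\ \subset\ \{s:\psi(s-s_0)>b-\delta\}.$$

If $s\in T$, then (A.4) gives $d_G(x[s,0],x[s_0,1])<1/2$. By (A.6) and (A.1), some $g$ satisfies

$$\|z(s)-\mathbf c(g+g_0)\|<1/2+3t/8<3/4.$$

Thus $T$ is thin. By (A.2), at most $3^{J-1}$ elements $g$ satisfy $\psi(\theta(g)-\theta(g_0))\ge b$.

**Concluding.** Join distinct $g,g'\in G$ when $\psi(\theta(g)-\theta(g'))\ge b$. This graph has maximum degree at most $3^{J-1}$, so it has an independent set $\{g_1,\dots,g_\nu\}$ with $\nu\ge N3^{-J}$. Put

$$A=\{x[\theta(g_a),a]:1\le a\le\nu\}.$$

By (A.6), applied with $g=g_a-g_{a'}$, and by (A.1), the quotient diameter of $A$ is at most $t/2$. The limiting kernel is strictly below $b$ on every pair of distinct points of $A$. For large $L$ in the subsequence, we therefore have $A\subset X_W$ and $\kappa_W<b_W$ on all those pairs. This contradicts the choice of $(\kappa_W,b_W)$. ∎

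## Appendix B. Proof of Theorem 1

A feature map need not provide a margin at any prescribed scale. The first lemma finds a scale at which it does. Let $B$ be the ball of radius $1/8$ about the origin of $V_M$.

**Lemma 1.** *Let $\alpha\ge2$ and $\beta>0$, and suppose that $h$ does not fail at $(\alpha,K)$. Then there are $\tau\in(0,1/100)$ and a nonnegative kernel $\kappa$ on $B$, with constant diagonal, such that:*

*(i) $\kappa(u,v)\le(2\tau/d_G(u,v))^\beta$ whenever $d_G(u,v)>0$;*

*(ii) any $u_1,\dots,u_K\in B$ with pairwise quotient distances below $\tau/\alpha$ satisfy $\kappa(u_i,u_j)\ge1$ for some $i\ne j$.*

*If $h$ is Borel and its target is separable, then $\kappa$ is Borel.*

*Proof.* Take a constant unit signal $e$, and let $o_1,o_2,o_3$ be $-e/2,\,0,\,e/2$. The balls $o_i+B$ lie in $\mathcal X$ and are at mutual quotient distance at least $1/4$. Translation by $o_i$ preserves $d_G$.

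**A sufficient condition for failure.** Suppose that $0<\tau\le1/100$ and $d_G(x,y)\ge\tau$. Suppose also that each $o_i+B$ contains a $K$-point set $A_i$ of quotient diameter below $\tau/\alpha$, in which distinct points have feature distance at least $d_h(x,y)$. We claim that $h$ then fails at $(\alpha,K)$.

Among the pairs in $A_1\cup A_2\cup A_3\cup\{x,y\}$ with $d_G\ge\tau$, choose one minimizing $d_h$, and rename it $(x,y)$. Each of $x,y$ is at quotient distance below $\tau$ from at most one $A_i$. So one of the three sets, say $A$, is at distance at least $\tau$ from both. By minimality, $(x,y)$ is a closest pair of $A\cup\{x,y\}$ under $d_h$.

List $A$ first, then $K$ copies of $x$, then $K$ copies of $y$. Conditions 1 and 2 of Definition 2 hold for $r$ slightly below $\tau/\alpha$. Once a copy of $x$ or $y$ is selected, every copy of either is within $d_h(x,y)$ of the selection. Every unselected point of $A$ is at least that far from the selection and comes earlier in the list. Hence at most one of the first $K$ queries lies outside $A$, which proves the claim.

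**Degenerate cases.** Define

$$\rho_0=\inf\{d_h(u,v):d_G(u,v)>0\},\qquad\rho_1=\inf\{d_h(u,v):d_G(u,v)\ge1/100\}.$$

If $\rho_0$ is attained at $(x,y)$, the claim applies with $\tau=\min\{d_G(x,y),1/100\}$, taking for $A_i$ any $K$ distinct constant signals close enough to $o_i$.

Suppose that $\rho_0$ is not attained and $\rho_1=\rho_0$. Fix such sets $A_i$ for $\tau=1/100$. Their finitely many internal feature distances exceed $\rho_1$, so a suitable pair $(x,y)$ exists and the claim applies again.

Since $h$ does not fail, we conclude that $\rho_1>\rho_0$.

**Choice of scale.** Fix $u_0,v_0$ with $d_G(u_0,v_0)>0$ and $d_h(u_0,v_0)<\rho_1$. Let

$$F(u,v)=e^{-\lambda d_h(u,v)^2}d_G(u,v)^\beta\le2^\beta.$$

Take $\lambda>0$ so large that $2^\beta e^{-\lambda\rho_1^2}<2^{-\beta}F(u_0,v_0)$. Choose $(x,y)$ with $F(x,y)\ge2^{-\beta}\sup F$. Then $\tau:=d_G(x,y)$ lies in $(0,1/100)$. Put

$$\kappa(u,v)=\exp\big(\lambda d_h(x,y)^2-\lambda d_h(u,v)^2\big).$$

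This is a positive multiple of a Gaussian kernel on a Hilbert space, so it is positive semidefinite. The inequality $F(u,v)\le2^\beta F(x,y)$ is (i).

Finally, $\kappa(u,v)<1$ means $d_h(u,v)>d_h(x,y)$. If (ii) were false in all three balls, the claim would show that $h$ fails. So (ii) holds in one of them, which we translate to the origin. ∎

The diagonal of $\kappa$ can be arbitrarily large, so Proposition 1 does not yet apply. We will average $\kappa$ over small perturbations. The next lemma, a variant of the greedy embedding argument in [14], lets us return from averages to individual points.

**Lemma 2.** *For every nonempty finite set $X$ and $\epsilon\in(0,1)$ there is $\eta>0$ with the following property. For any nonempty finite set $\Omega$ and any graph on $X\times\Omega$, there are sets $U_x\subset\{x\}\times\Omega$ with $|U_x|\ge\eta|\Omega|$ such that, for every $A\subset X$:*

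*if the edge density between $U_x$ and $U_{x'}$ is at least $\epsilon$ for all distinct $x,x'\in A$, then some clique has one vertex in each $U_x$, $x\in A$.*

*Proof.* Let $\nu=|X|$. For $i=\binom\nu2,\dots,1,0$, define in turn

$$\gamma_i=\epsilon\prod_{j>i}\eta_j^2,\qquad\eta_i=\gamma_i^\nu/\nu,$$

and set $\eta=\prod_i\eta_i$.

Start with $U_x=\{x\}\times\Omega$. At stage $i=0,1,\dots$, look for an unmarked pair $\{x,x'\}$ for which $U_x$ and $U_{x'}$ have subsets, each of relative size at least $\eta_i$, with density below $\gamma_i$ between them. If there is one, pass to these subsets and mark the pair. Otherwise stop. The process stops at some stage $i\le\binom\nu2$, and the size bound holds.

A pair marked at stage $i'$ has final density below $\gamma_{i'}\prod_{j>i'}\eta_j^{-2}=\epsilon$. Hence no pair in $A$ is marked.

Choose the vertices of the clique one at a time. After $a$ choices, we maintain that their common neighborhood $C_x$ in each remaining $U_x$ has relative size at least $\gamma_i^a\ge\nu\eta_i$. Let $x$ be the next index and $x'$ a later one. By the stopping rule, fewer than $\eta_i|U_x|$ vertices of $C_x$ have fewer than $\gamma_i|C_{x'}|$ neighbors in $C_{x'}$. Some vertex of $C_x$ avoids all these exceptional sets, and choosing it continues the induction. ∎

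*Proof of Theorem 1.* **Parameters.** Set

$$t=\frac1{16\alpha},\qquad\beta=\frac1{\log_2(4/t)},\qquad\epsilon=\frac\beta4,\qquad\delta=\frac\epsilon3.$$

Then $\beta<1$ and $(4/t)^\beta=2$. Take $M_1,X,J$ from Proposition 1 and $\eta$ from Lemma 2. Choose an integer $p\ge2$ with $2^{4-p}\le\eta^2$. Let $M_0$ be the largest value of $\max\{M_1,p\}$ over the finitely many abelian groups of order $N$. None of these choices depends on $h$.

Suppose that $h$ does not fail at $(\alpha,K)$, and take $\tau,\kappa$ from Lemma 1. We show that $K>N3^{-J}$.

**Perturbations.** Consider the ball of radius $t\tau$ in a real $p$-dimensional space of constant signals. Define

$$f(w)=(2\tau/\|w\|)^\beta\,\mathbf 1\{\|w\|<t\tau/2\},\qquad f(0)=\infty.$$

Let $\omega,\omega'$ be independent uniform points of this ball. For $i\ge1$, the event $2^{-i-1}t\tau\le\|\omega-\omega'\|<2^{-i}t\tau$ has probability at most $2^{-ip}$, and on it $f(\omega-\omega')\le2^{i+1}$. Thus $\mathbb Ef(\omega-\omega')\le2^{3-p}\le\eta^2/2$.

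By sampling, there is a finite family $(\omega_a)_{a\in\Omega}$ in the ball with

$$\frac{\kappa(0,0)}{|\Omega|}+\frac1{|\Omega|^2}\sum_{a\ne a'}f(\omega_a-\omega_{a'})\le\eta^2.\tag{B.1}$$

Associate with $(x,a)\in X\times\Omega$ the point $u_{x,a}=10\tau x+\omega_a\in B$. Then

$$\big|d_G(u_{x,a},u_{x',a'})-10\tau\,d_G(x,x')\big|\le2t\tau.\tag{B.2}$$

Projecting onto the constant signals also gives

$$d_G(u_{x,a},u_{x,a'})\ge\|\omega_a-\omega_{a'}\|.\tag{B.3}$$

**The averaged kernel.** Join two vertices of $X\times\Omega$ when their points satisfy $\kappa<1$, and apply Lemma 2. Let $\bar\kappa(x,x')$ be the average of $\kappa$ over $U_x\times U_{x'}$. It is a kernel on $X$, being the Gram matrix of averaged vectors.

By Lemma 1(i) and (B.3), $\kappa(u_{x,a},u_{x,a'})\le2+f(\omega_a-\omega_{a'})$ for $a\ne a'$. Together with (B.1) and $|U_x|\ge\eta|\Omega|$, this gives $\bar\kappa(x,x)\le3$.

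If $d_G(x,x')\ge1/2$, then by (B.2) the associated points are at quotient distance at least $4\tau$. Hence

$$\bar\kappa(x,x')\le2^{-\beta}\le1-\beta/2=1-2\epsilon.$$

So Proposition 1 applies to $\bar\kappa/3$ with $b=(1-\epsilon)/3$. It gives $A\subset X$ of quotient diameter at most $t$, with $|A|\ge N3^{-J}$ and $\bar\kappa<1-\epsilon$ on distinct pairs.

**Concluding.** Since $\kappa\ge0$, Markov's inequality shows that all edge densities between the sets $U_x$, $x\in A$, exceed $\epsilon$. Lemma 2 then yields $|A|$ points of $B$ with $\kappa<1$ on every pair. By (B.2), their quotient diameter is at most $12t\tau<\tau/\alpha$. Lemma 1(ii) forces $K>|A|\ge N3^{-J}$.

We have $1/t=16\alpha$ and $1/\delta=O(\log\alpha)$. For $\alpha\le\log N$, (1) gives $J=O(\alpha^2\log^4\alpha\,\log\log N)$, so $K>K^*$ when $C$ is large. For $\alpha>\log N$, a large $C$ makes $K^*<1$, and there is nothing to prove. The bound on $\Lambda_h$ follows from the observation after Definition 2. ∎

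## Appendix C. Proof of Theorem 2

We may assume that $N$ exceeds any given absolute constant, since otherwise the statement is empty for small $c$. Identify $G$ with $\mathbb Z_N$ and set

$$n=\lceil32\log N\rceil,\qquad s_0=\frac1{50\alpha},\qquad\beta=\frac{s_0^2n}{800\log(8/s_0)}\le\frac n2.$$

It suffices to prove failure for $K\le2^{\beta-1}$. Suppose that $h$ does not fail at such a $K$, and take $\tau,\kappa$ from Lemma 1. The kernel $\kappa$ is bounded and Borel.

**Frequencies.** The number of $\xi\in\mathbb Z^n$ with $|\xi|^2\le n/600$ is at most

$$e^{n/100}\Big(\sum_{k\in\mathbb Z}e^{-6k^2}\Big)^n\le e^{n/64}\le2\sqrt N.$$

For uniform $a\in\mathbb Z_N^n$, each nonzero such $\xi$ satisfies $\langle\xi,a\rangle\equiv0\pmod N$ with probability at most $\sqrt n/N$. We can therefore fix $a$ so that every nonzero vector of

$$\Gamma=\{\xi\in\mathbb Z^n:\langle\xi,a\rangle\equiv0\pmod N\}$$

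has $|\xi|^2>n/600$. In particular, the $a_j$ are distinct.

Let $e_j$ be the unit character of frequency $a_j$ in the first channel. For $\theta\in(\mathbb R/2\pi\mathbb Z)^n$, put

$$y(\theta)=10\tau n^{-1/2}\sum_je^{\mathrm i\theta_j}e_j\in B.$$

Then $g\cdot y(\theta)=y(\theta+2\pi ga/N)$.

**Moments.** Write $Z=d_G(y(\theta),y(\theta'))/(10\tau)$, so that $\kappa\le(5Z)^{-\beta}$ by Lemma 1(i). We have $|e^{\mathrm iu}-1|\ge2|u|/\pi$ on $[-\pi,\pi]$, and the unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$. For independent uniform $\theta,\theta'$, it follows that

$$\Pr(Z\le v)\le N(\sqrt{2\pi e}\,v/4)^n\le(1.1v)^n.\tag{C.1}$$

Integrating tails shows that a bound $\Pr(Z\le v)\le(Ev)^n$ for all $v>0$ implies $\mathbb EZ^{-\beta}\le E^\beta n/(n-\beta)\le2E^\beta$.

Still with uniform $\theta,\theta'$, define

$$w(\xi)=\mathbb E\big[\kappa(y(\theta),y(\theta'))\,e^{\mathrm i\langle\xi,\theta-\theta'\rangle}\big].$$

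These coefficients are nonnegative because $\kappa$ is positive semidefinite. By (C.1), $w(0)\le2\cdot4^{-\beta}$.

For $0<s\le1$ and $i=1,2,\dots$, let

$$\theta_i=\theta_0+2\pi g_ia/N+s\gamma_i.$$

Here $\theta_0$ and the $g_i$ are uniform, the $\gamma_i$ are standard Gaussian vectors in $\mathbb R^n$, and all are independent. Relative to the uniform measure, $(\theta_1,\theta_2)$ has density

$$\sum_{\xi\in\Gamma}e^{-s^2|\xi|^2}e^{\mathrm i\langle\xi,\theta_1-\theta_2\rangle}\le(1+\sqrt\pi/s)^n\le(3/s)^n.$$

Combining this with (C.1) and the moment bound gives

$$\Psi(s):=\mathbb E\,\kappa(y(\theta_1),y(\theta_2))=\sum_{\xi\in\Gamma}w(\xi)e^{-s^2|\xi|^2}\le2s^{-\beta}.$$

Since the nonzero vectors of $\Gamma$ satisfy $|\xi|^2>n/600$,

$$\Psi(s_0)\le w(0)+e^{-s_0^2n/800}\,\Psi(s_0/2)\le2\cdot4^{-\beta}+2\,(s_0/8)^\beta(2/s_0)^\beta=4^{1-\beta}.$$

**Concluding.** Take $s=s_0$ and the points $y(\theta_1),\dots,y(\theta_K)$. By Markov's inequality, some pair has $\kappa\ge1$ with probability at most $\binom K24^{1-\beta}<1/2$. By Gaussian concentration, some $|\gamma_i|$ exceeds $2\sqrt n$ with probability at most $Ke^{-n/2}<1/2$.

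Choose an outcome in which neither event occurs. Every point is then within quotient distance $20\tau s_0$ of $y(\theta_0)$, so the quotient diameter is at most $40\tau s_0<\tau/\alpha$. All pairs have $\kappa<1$, which contradicts Lemma 1(ii). ∎
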